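# Optimal control of a linear elliptic equation with analytic coefficients and a state constraint on a thin compactum: relaxation gap, codimension two, typical uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems for a linear elliptic equation with real analytic coefficients in a domain $\Omega\subset R^n$. The control is distributed, $|u|\le1$, and a pointwise state constraint is imposed on a compactum $X\subset\Omega$. We ask for which $X$ the classical value always equals the value defined by minimizing approximate solutions. For $n\ge2$ we show that the two values differ, in some problems with the state prescribed on $X$, whenever $X$ has infinite $(n-2)$-dimensional Hausdorff measure. Here "infinite" cannot be replaced by "positive". In the plane, the values agree for all problems if and only if $X$ is finite. We also show that if $n\ge2$ and $X$ has infinite $(n-1)$-dimensional measure, or is a suitable convergent sequence, then a Baire typical control in Ekeland's metric is uniquely determined by the values of its state on $X$.

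**Keywords:** elliptic equation, pointwise state constraint, minimizing approximate solution, relaxation gap, Lyapunov's theorem, Baire category, Green function.

## 1. Introduction

A state constrained control problem has two natural values. The classical value $\beta_0$ is the infimum over controls that satisfy the constraint exactly. The value $\beta\le\beta_0$ is the one reached by minimizing approximate solutions (m.a.s.) in the sense of Warga (1972). For ordinary differential equations, a gap between them has been linked with abnormality of the maximum principle (Warga, 1971, Palladino and Vinter, 2014, Fusco and Motta, 2022). Recent examples of gaps are due to Augier, Korda and Rios-Zertuche (2025). Relaxation of elliptic problems is treated in Arada and Raymond (1998).

Sumin (2000) considers elliptic problems with the constraint imposed on an arbitrary compactum $X$. His Lipschitz theorem for the value function excludes a gap in normal problems, and his Example 8.2 exhibits one. In that example the constraint fixes the state on the whole domain, so the equation fixes the control. On the other hand, for the finite nets by which he approximates $X$, Lyapunov's theorem excludes a gap when the equation is linear. This suggests a question which, to our knowledge, has not been studied: *how large must $X$ be for a gap to be possible?*

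If one merely shrinks $X$ in Sumin's example, the gap equals the Lebesgue measure of $X$ (Example 7.1). One might therefore expect null sets to be harmless. We show that this is true only for $n=1$. All results concern linear equations with analytic coefficients, controls $|u|\le1$, and compacta inside the domain.

First, for $n\ge2$ we give a condition on $X$ under which a typical control is the *only* control that produces its state on $X$ (Theorem 4.1). Some convergent sequences satisfy it. This contrasts with the familiar non-uniqueness of a source with a given exterior potential.

Second, and this is the main result, for $n\ge2$ a gap occurs on every compactum of infinite $(n-2)$-dimensional Hausdorff measure (Theorem 5.1). The difficult case is that of $X$ lying in an analytic hypersurface, where uniqueness may fail. For a hyperplane and the Laplacian one could use reflection, but point-to-point reflection is in general unavailable for $n\ge3$ (Ebenfelt and Khavinson, 1996). We use instead the complex singularities of the Green function.

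Third, we show that the threshold is sharp, and we describe all gap-free compacta for $n=1$ and $n=2$ (Section 6). For $n\ge3$, compacta of finite $(n-2)$-dimensional measure can behave in either way, and we do not classify them.

Finally, we indicate the ideas taken from elsewhere. Kingman and Robertson (1968) and Knowles (1975) characterize the infinite families of moments for which Lyapunov's theorem holds on every measurable subset. Failure of their condition gives a counterexample with the control confined to a suitable subset, whereas our control acts on all of $\Omega$. Lemma 3.3 is the duality proof of the Runge property due to Lax (1956) and Malgrange (1956). Baire category has been used to produce bang-bang controls (Cellina, 1980, Bressan and Piccoli, 1995); with Ekeland's metric we use it to rule them out.

## 2. Problem statement

Let $\Omega\subset R^n$ be a bounded domain, $U\equiv[-1,1]$ and $\mathcal D\equiv\{u\in L_\infty(\Omega):|u|\le1\}$. Denote by $z[u]\in\mathring W_2^1(\Omega)$ the weak solution of

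$$Lz\equiv\frac{\partial}{\partial x_i}a_{i,j}(x)z_{x_j}-c(x)z=u(x),\qquad z=0\ \text{ on }\partial\Omega. \tag{2.1}$$

For $q\in C(X)$ consider the problem

$$I_0(u)\equiv\int_\Omega F(x,z[u](x),u(x))\,dx\to\inf,\quad G(x,z[u](x))\le q(x),\ x\in X,\quad u\in\mathcal D. \tag{$P_q$}$$

The following conditions are assumed throughout:

(i) the functions $a_{i,j}=a_{j,i}$ and $c\ge0$ are bounded and real analytic in $\Omega$, and the matrix $a=(a_{i,j})$ is uniformly positive definite;

(ii) $\partial\Omega$ is Lipschitz and $X\subset\Omega$ is a nonempty compactum;

(iii) $G$ is continuous, and $F$ is measurable in $x$, continuous in $(z,u)$ and, for each $M$, dominated by an integrable function of $x$ when $|z|\le M$, $u\in U$.

Let $\beta_\epsilon(q)$ be the infimum of $I_0$ under the constraint $G\le q+\epsilon$ on $X$, with $\inf\emptyset=+\infty$. Put $\beta(q)\equiv\lim_{\epsilon\to+0}\beta_\epsilon(q)\le\beta_0(q)$. An m.a.s. is a sequence of controls along which the violation of the constraint tends to zero and $I_0$ tends to $\beta(q)$.

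DEFINITION 2.1 *The compactum $X$ is gap-free for equation (2.1) if $\beta(q)=\beta_0(q)$ for all $F,G$ satisfying (iii) and all $q\in C(X)$.*

All our gaps occur in one family of problems. For $u_0\in\mathcal D$ consider

$$\int_\Omega\big(z[u]^2-u^2\big)\,dx\to\inf,\quad \big(z[u](x)-z[u_0](x)\big)^2\le0,\ x\in X,\quad u\in\mathcal D. \tag{2.2}$$

This problem is "linear-convex" in Sumin's terminology, and it differs from his Example 8.2 only in the equation, the compactum and the target $z[u_0]$. We write

$$\mathcal A(u_0)\equiv\{u\in\mathcal D:z[u]=z[u_0]\text{ on }X\}$$

for its admissible set, and $\operatorname{gap}(u_0)\equiv\beta_0(0)-\beta(0)$ for its gap.

The set $\mathcal D$ is complete in Ekeland's metric $d(u^1,u^2)\equiv\operatorname{meas}\{u^1\ne u^2\}$. A property holds for a *typical* control if it holds on a dense $G_\delta$ subset of $(\mathcal D,d)$. The $k$-dimensional Hausdorff measure is denoted by $\mathcal H^k$.

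## 3. Auxiliary results

By the global Hölder estimate (Gilbarg and Trudinger, 1977, Ch. 8), $*$weak convergence of controls implies uniform convergence of states. Solutions of $Lw=0$ are real analytic. We denote by $g$ the symmetric Green function, so that $g(\cdot,y)\in L_1(\Omega)$ and

$$z[u](y)=\int_\Omega g(x,y)u(x)\,dx .$$

Let $\mathcal G$ be the real linear span of the functions $g(\cdot,y)$, $y\in X$. Our main tool is the space

$$V\equiv\text{the closure of }\mathcal G+i\mathcal G\text{ with respect to convergence in measure on }\Omega .$$

It is a linear space, closed under complex conjugation and under limits almost everywhere.

LEMMA 3.1 *We have $\operatorname{gap}(u_0)\ge\inf_{u\in\mathcal A(u_0)}\int_\Omega(1-u^2)\,dx$, with equality if $\mathcal A(u_0)=\{u_0\}$.*

**Proof.** Every $u\in\mathcal A(u_0)$ is a $*$weak limit of controls with values $\pm1$. Hence

$$\beta(0)\le\int_\Omega z[u]^2dx-\operatorname{meas}\Omega=I_0(u)-\int_\Omega(1-u^2)\,dx,$$

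which gives the inequality. If $\mathcal A(u_0)=\{u_0\}$, every m.a.s. converges $*$weakly to $u_0$, so $\beta(0)\ge\int_\Omega z[u_0]^2dx-\operatorname{meas}\Omega$. ■

Admissible controls have the same moments with respect to $\mathcal G$. Convergence in measure does not preserve integrals, but for a typical $u_0$ this equality of moments nevertheless extends to $V$.

LEMMA 3.2 *A typical $u_0\in\mathcal D$ has the following property:*

$$\int_\Omega v\,(u-u_0)\,dx=0\quad\text{for all }u\in\mathcal A(u_0)\text{ and all real }v\in V\cap L_1(\Omega). \tag{3.1}$$

**Proof.** Let $v_1,v_2,\dots$ be dense, in the $L_1$ norm, among the real functions of $V\cap L_1(\Omega)$. Let $\mathcal R_{j,k}$ be the set of $u_0\in\mathcal D$ for which some $h\in\mathcal G$ satisfies

$$\int_\Omega\big(|h-v_j|-(h-v_j)u_0\big)\,dx<1/k. \tag{3.2}$$

This set is open, because $h-v_j$ is integrable.

It is also dense. Given $u_*\in\mathcal D$ and $\epsilon>0$, choose $h\in\mathcal G$ such that $|h-v_j|\le1/(4k\operatorname{meas}\Omega)$ outside a set $S$ of measure less than $\epsilon$. Put $u_0=\operatorname{sign}(h-v_j)$ on $S$ and $u_0=u_*$ elsewhere. The integrand in (3.2) vanishes on $S$, so (3.2) holds, and $d(u_0,u_*)<\epsilon$.

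Let $u_0$ belong to all the sets $\mathcal R_{j,k}$ and let $u\in\mathcal A(u_0)$. Since $\int_\Omega h(u-u_0)\,dx=0$ for $h\in\mathcal G$ and $|u|\le1$, inequality (3.2) gives

$$-\int_\Omega v_j(u-u_0)\,dx=\int_\Omega(h-v_j)(u-u_0)\,dx<1/k .$$

Thus $\int_\Omega v(u-u_0)\,dx\ge0$ for $v=v_j$, and by density for every real $v\in V\cap L_1(\Omega)$. Replacing $v$ by $-v$ gives (3.1). ■

The next two lemmas produce elements of $V$.

LEMMA 3.3 *Let $Z\subset\Omega$ be a null set and $y\in Z$. Suppose that $w(y)=0$ for every $w\in C(\Omega)$ which vanishes on $X$ and satisfies $Lw=0$ in a neighborhood of $Z$. Then $g(\cdot,y)\in V$.*

**Proof.** Let $K\subset\Omega\setminus Z$ be compact, and let $f\in L_\infty(\Omega)$ vanish outside $K$ and annihilate $\mathcal G$. Then $w=z[f]$ vanishes on $X$ and satisfies $Lw=0$ in $\Omega\setminus K$. Hence $\int_K g(x,y)f(x)\,dx=w(y)=0$. By the Hahn–Banach theorem, $g(\cdot,y)$ is a limit in $L_1(K)$ of elements of $\mathcal G$. It remains to note that $\operatorname{meas}(\Omega\setminus K)$ can be made arbitrarily small. ■

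LEMMA 3.4 *Let $\Phi(x,r)$ be measurable in $x$ and, for a.e. $x$, real analytic in $r$ on $[0,1]$. If $\partial_r^k\Phi(\cdot,0)\in V$ for all $k\ge0$, then $\partial_r^k\Phi(\cdot,r)\in V$ for all $k\ge0$ and $r\in[0,1]$.*

**Proof.** Let $K_m$ be the set of $x$ such that $|\partial_r^k\Phi(x,r)|\le m^{k+1}k!$ for all $k$ and $r$. These sets increase to a set of full measure. Let $V_m$ be the closure in measure of the restrictions to $K_m$ of the elements of $V$.

If all derivatives at $r_0$ belong to $V_m$, then by Taylor's formula so do all derivatives at any $r$ with $|r-r_0|<1/m$. Finitely many steps cover $[0,1]$. Now let $m\to\infty$. ■

## 4. Typical uniqueness of the admissible control

THEOREM 4.1 *Let $n\ge2$. Suppose there is a point $p\in X$ such that every solution of $Lw=0$ near $p$ which vanishes on $X$ near $p$ is identically zero near $p$. This holds, in particular, if $\mathcal H^{n-1}(X)=\infty$. Then for a typical $u_0\in\mathcal D$*

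$$\mathcal A(u_0)=\{u_0\},\qquad\operatorname{gap}(u_0)=\int_\Omega(1-u_0^2)\,dx .$$

**Proof.** Let $y\in\Omega$ and let $Z\subset\Omega$ be a polygonal line joining $p$ to $y$. It is a null set, since $n\ge2$. A function $w$ as in Lemma 3.3 vanishes near $p$ and is analytic near $Z$, so $w(y)=0$. Therefore

$$g(\cdot,y)\in V\quad\text{for all }y\in\Omega. \tag{4.1}$$

If $u_0$ has property (3.1) and $u\in\mathcal A(u_0)$, it follows that $z[u]=z[u_0]$ in $\Omega$, and so $u=u_0$. The formula for the gap follows from Lemma 3.1.

If $\mathcal H^{n-1}(X)=\infty$, then by compactness there is $p\in X$ each of whose neighborhoods meets $X$ in a set of infinite $\mathcal H^{n-1}$ measure. A real analytic set of dimension at most $k$ has locally finite $\mathcal H^k$ measure (Federer, 1969, 3.4.8–3.4.10). Hence no nonzero analytic germ at $p$ vanishes on $X$. ■

## 5. The gap on compacta of infinite $(n-2)$-dimensional measure

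THEOREM 5.1 *Let $n\ge2$ and $\mathcal H^{n-2}(X)=\infty$. Then $\operatorname{gap}(u_0)>0$ for a typical $u_0\in\mathcal D$. In particular, $X$ is not gap-free.*

**Proof.** We shall show that $V$ contains all functions of the form $\phi(\pi(x))W(x)$, where $W\not\equiv0$ is fixed, $\phi$ is arbitrary, and $\pi$ is a map taking each value at most twice. Property (3.1) then prescribes a weighted sum of two values of the control, which typically cannot be formed from the values $\pm1$. We begin by replacing $X$ with a hypersurface.

LEMMA 5.1 *There is a real analytic hypersurface $\Sigma\subset\Omega$ such that $g(\cdot,y)\in V$ for all $y\in\Sigma$.*

**Proof.** Choose $p\in X$ each of whose neighborhoods meets $X$ in a set of infinite $\mathcal H^{n-2}$ measure. Let $\mathcal I$ be the ideal of real analytic germs at $p$ that vanish on $X$ near $p$. If $\mathcal I=\{0\}$, then (4.1) holds and any hypersurface will do.

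Otherwise, since the ring of germs is Noetherian, $\mathcal I$ has finitely many generators. Their common zeros in a small ball form a proper analytic set $Y$. It contains $X$ near $p$, and every element of $\mathcal I$ vanishes on $Y$ near $p$. The set $Y$ is a locally finite union of connected analytic submanifolds (Bierstone and Milman, 1988, Section 2). One of them, $\Sigma$, has dimension $n-1$ and contains $p$ in its closure. Indeed, otherwise $Y$ would have dimension at most $n-2$, and hence finite $\mathcal H^{n-2}$ measure, near $p$.

Apply Lemma 3.3 with $Z=\Sigma\cup\{p\}$. The germ at $p$ of a function $w$ as in that lemma belongs to $\mathcal I$. So $w$ vanishes on a nonempty open part of $\Sigma$ and, by analyticity, on all of $\Sigma$. ■

Fix $y_0\in\Sigma$ and an analytic parametrization $\gamma(t,s)$ of $\Sigma$ with $\gamma(0,0)=y_0$. Here $t\in R^1$ and $s\in R^{n-2}$; for $n=2$ the variable $s$ is absent. We extend $\gamma$ holomorphically to small complex $t$, keeping $s$ real. We use two classical facts.

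(A) Let $Q(x,y)$ be the squared distance in the Riemannian metric $a^{-1}$. Near $(y_0,y_0)$ the function $Q$ is analytic, and $L$ has a fundamental solution

$$E(x,y)=P_1(x,y)\,Q^{(2-n)/2}+P_2(x,y)\log Q$$

with analytic $P_1,P_2$. Moreover, $P_1(y_0,y_0)\ne0$ if $n\ge3$, and $P_2(y_0,y_0)\ne0$ if $n=2$ (Hadamard, 1923, Book II, Ch. III; Garabedian, 1964, Ch. 5).

(B) If $B\subset\Omega$ is a ball centered at $y_0$, the Taylor series at $y_0$ of all solutions of $Lw=0$ in $B$ converge in one complex polydisc, which depends only on $L$ and $B$ (Hörmander, 1963, Theorem 7.5.1 and its proof).

The function $t\mapsto Q(y_0,\gamma(t,0))$ has a zero of order exactly two at $t=0$. By the Weierstrass preparation theorem, for $x$ in a small ball $B$ centered at $y_0$ and for small $t,s$, the function $Q(x,\gamma(t,s))$ is a nonvanishing factor times a monic quadratic polynomial in $t$ with real coefficients. If $x\notin\Sigma$, this polynomial has no real root. Let $\tau(x,s)$ be its root with $\operatorname{Im}\tau>0$. This root is simple and analytic in $(x,s)$, and $\tau(x,0)\to0$ as $x\to y_0$.

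Having fixed $B$, choose $\delta>0$ so small that $\gamma(t,s)$ lies in the polydisc of (B) for $|t|<\delta$, $|s|<\delta$. Put

$$D\equiv\{t\in\mathbb C:|t|<\delta,\ \operatorname{Im}t>0\},\qquad
\mathcal O\equiv\{(x,s):x\in B\setminus\Sigma,\ |s|<\delta,\ \tau(x,s)\in D\}.$$

The set $O\equiv\{x:(x,0)\in\mathcal O\}$ is open and nonempty. Functions defined on $\mathcal O$ or on $O$ are extended by zero.

For $x\in\Omega\setminus\Sigma$ consider the function of real $t$

$$f_{x,s}(t)\equiv g(x,\gamma(t,s)).$$

Fact (B) applies to $g(x,\cdot)$ when $x\notin B$, and to $g(x,\cdot)-E(x,\cdot)$ when $x\in B$. Consequently $f_{x,s}$ extends holomorphically to $D$ if $(x,s)\notin\mathcal O$. If $(x,s)\in\mathcal O$, it can be continued along every path in $D$ that avoids $\tau(x,s)$. The continued values are measurable in $x$, since they are given by $E$ and a Taylor series at $y_0$.

For $(x,s)\in\mathcal O$ and $k=0,1,\dots$ define

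$$W_k(x,s)\equiv\int_\omega t^kf_{x,s}(t)\,dt .$$

Here $\omega$ is a loop based at $0$ which otherwise lies in $D$ and winds once around $\tau(x,s)$, and $f_{x,s}$ is continued along $\omega$. All such loops are homotopic in the complement of $\tau(x,s)$, so $W_k$ is well defined. Only $E$ contributes to the integral, so $W_k$ is analytic on $\mathcal O$.

LEMMA 5.2 *For all $k$, all $|s|<\delta$ and all Borel functions $\phi$ on $D$ we have $\phi(\tau(\cdot,s))W_k(\cdot,s)\in V$. For some $k$ the function $W_k(\cdot,0)$ is not identically zero on $O$.*

**Proof.** Fix $s$. Call a sector

$$T=\{0<|t|<\rho,\ \theta_1<\arg t<\theta_2\},\qquad\rho<\delta,\quad 0<\theta_1<\theta_2<\pi,$$

*regular* if $\{x:\tau(x,s)\in\partial T\}$ is a null set. This excludes only countably many radii and angles.

By Lemma 5.1, the function $x\mapsto f_{x,s}(t)$ belongs to $V$ for real $t$. Taking limits of difference quotients, we see that all its $t$-derivatives at $t=0$ belong to $V$. Let $T$ be regular, and apply Lemma 3.4 successively to the three analytic arcs of $\partial T$. We find that the continued values $x\mapsto f_{x,s}(t)$, $t\in\partial T$, belong to $V$. Passing to the limit in Riemann sums and using Cauchy's theorem, we obtain

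$$\chi_T(\tau(\cdot,s))\,W_k(\cdot,s)=\int_{\partial T}t^kf_{\cdot,s}(t)\,dt\in V .$$

Linear combinations of the functions $\chi_T$ with regular $T$ include the indicators of polar rectangles with arbitrarily small sides. So they are dense among Borel functions on $D$, for convergence in the image of Lebesgue measure under $\tau(\cdot,s)$. This proves the first assertion.

Now let $x\in O$, and suppose that $W_k(x,0)=0$ for all $k$. Take a sector $T$ containing $\tau(x,0)$. The Cauchy integral of $f_{x,0}$ over $\partial T$ vanishes near infinity, and hence everywhere outside $\overline T$. By the jump formula, this integral continues $f_{x,0}$ holomorphically to all of $T$. But by (A) every branch of $f_{x,0}$ is unbounded as $t\to\tau(x,0)$, which is a contradiction. ■

For $n\ge3$ the fibers of $\tau(\cdot,0)$ are too large for our purpose. We reduce them by differentiating in $s$. Define

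$$\pi:O\to\mathbb C^{n-1},\qquad\pi(x)\equiv\big(\tau(x,0),\tau_{s_1}(x,0),\dots,\tau_{s_{n-2}}(x,0)\big).$$

LEMMA 5.3 *For all $k$ and all Borel functions $\phi$ on $\mathbb C^{n-1}$ we have $\phi(\pi(\cdot))W_k(\cdot,0)\in V$.*

**Proof.** Let $\mathcal M$ be the linear space of smooth functions $m$ on $\mathcal O$ such that $\phi(\tau(\cdot,s))m(\cdot,s)\in V$ for all $|s|<\delta$ and all Borel $\phi$ on $D$. It contains $W_k$, and it is closed under multiplication by $\operatorname{Re}\tau$ and $\operatorname{Im}\tau$.

It is also closed under differentiation in $s_j$. Indeed, let $m\in\mathcal M$, fix $s$, and let $T$ be regular for this $s$. For a.e. $x$, the function $s'\mapsto\chi_T(\tau(x,s'))$ is constant near $s$. Hence the difference quotients of $\chi_T(\tau(x,s'))m(x,s')$, which belong to $V$, converge a.e. to $\chi_T(\tau(x,s))m_{s_j}(x,s)$. We pass from $\chi_T$ to a general $\phi$ as in Lemma 5.2.

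The identity

$$m\operatorname{Re}\tau_{s_j}=(m\operatorname{Re}\tau)_{s_j}-m_{s_j}\operatorname{Re}\tau$$

now shows that $\mathcal M$ is closed under multiplication by $\operatorname{Re}\tau_{s_j}$. The same holds for $\operatorname{Im}\tau_{s_j}$. So the assertion holds when $\phi$ is a polynomial in the real and imaginary parts of the coordinates. By the theorems of Lusin and Weierstrass, such polynomials are dense in measure for every finite Borel measure on $\mathbb C^{n-1}$. ■

LEMMA 5.4 *If $B$ and $\delta$ are small enough, $\pi$ takes each value at most twice.*

**Proof.** Let $\exp$ be the exponential map of the metric $a^{-1}$, let the dot denote the bilinear product, and put $\eta=\nabla_\zeta Q(x,\zeta)$. For real arguments we have

$$a(\zeta)\eta\cdot\eta=4Q(x,\zeta),\qquad x=\exp_\zeta\big(-\tfrac12a(\zeta)\eta\big), \tag{5.1}$$

$$Q(\exp_\zeta v,\exp_\zeta\lambda v)=(1-\lambda)^2\,a(\zeta)^{-1}v\cdot v,\qquad|\lambda|\le1. \tag{5.2}$$

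By analyticity these identities remain true for complex $\lambda$, complex $x,\zeta$ near $y_0$, and small complex $v$.

The value $\pi(x)$ determines the point $\zeta=\gamma(\tau(x,0),0)$. It also determines the $n-2$ linearly independent vectors $\gamma_{s_j}+\tau_{s_j}\gamma_t$ at that point. Differentiating the equality $Q(x,\gamma(\tau(x,s),s))=0$ in $s_j$, we see that $\eta$ annihilates these vectors. Thus $\eta$ lies in a two-dimensional complex subspace $\Pi$ determined by $\pi(x)$. Moreover, $\eta\ne0$ because the root $\tau$ is simple, and $a(\zeta)\eta\cdot\eta=0$ by (5.1).

The subspace $\Pi$ contains the conormal $\nu$ to the complexification of $\Sigma$ at $\zeta$. Since $\zeta$ is close to the real point $y_0$, we have $a(\zeta)\nu\cdot\nu\ne0$. Hence the quadratic form $a(\zeta)$ vanishes on at most two complex lines in $\Pi$.

If two points $x,x'$ with $\pi(x)=\pi(x')$ give the same line, then (5.1) and (5.2) yield $Q(x,x')=0$. These points are real, so $x=x'$. ■

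We now complete the proof of the theorem. Let $W\not\equiv0$ be the real or the imaginary part of one of the functions $W_k(\cdot,0)$. Since $V$ is closed under conjugation, $\phi(\pi)W\in V$ for every real Borel $\phi$.

Let $\mu$ be the image under $\pi$ of Lebesgue measure on $O$. By Lemma 5.4 it has no atoms. Disintegrate Lebesgue measure on $O$ as $\int m_\xi\,\mu(d\xi)$, where $m_\xi$ is a probability measure on the fiber $\pi^{-1}(\xi)$. Put

$$\Lambda_\xi(u)\equiv\int Wu\,dm_\xi .$$

Let $S_\xi$ be the set of values that $\Lambda_\xi$ takes on functions equal to $\pm1$ at each point of the fiber. It has at most four elements. Define

$$\mathcal N\equiv\{u\in\mathcal D:\Lambda_\xi(u)\in S_\xi\text{ for }\mu\text{-a.e. }\xi\}.$$

The set $\mathcal N$ is closed, because a $d$-convergent sequence has a subsequence converging a.e. Let us show that it has empty interior. Choose a Borel set $\Xi$ of arbitrarily small positive $\mu$-measure on which $\int|W|\,dm_\xi>0$. Given $u\in\mathcal D$ and $\theta\in[0,1]$, put $u_\theta=\theta\operatorname{sign}W$ on $\pi^{-1}(\Xi)$ and $u_\theta=u$ elsewhere. Then $d(u,u_\theta)\le\mu(\Xi)$, and $\Lambda_\xi(u_\theta)=\theta\int|W|\,dm_\xi$ on $\Xi$. Among five distinct values of $\theta$, at least one therefore gives $u_\theta\notin\mathcal N$.

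Consequently, a typical $u_0$ has property (3.1) and lies outside $\mathcal N$. Fix such a $u_0$. If $\phi$ is real, bounded, and vanishes where $\int|W|\,dm_\xi>M$, then $v=\phi(\pi)W$ is integrable. Using these functions in (3.1) and letting $M\to\infty$, we get

$$\Lambda_\xi(u)=\Lambda_\xi(u_0)\quad\text{for }\mu\text{-a.e. }\xi,\quad\text{whenever }u\in\mathcal A(u_0). \tag{5.3}$$

Suppose that $\operatorname{gap}(u_0)=0$. By Lemma 3.1 there are $u^i\in\mathcal A(u_0)$ with $|u^i|\to1$ a.e. For $\mu$-a.e. $\xi$ the distance from $\Lambda_\xi(u^i)$ to $S_\xi$ then tends to zero. By (5.3) this means that $u_0\in\mathcal N$, a contradiction. ■

## 6. Gap-free compacta, sharpness

THEOREM 6.1 *The compactum $X$ is gap-free in each of the following cases:*

*(a) $X$ is finite;*

*(b) $n=1$ and $\operatorname{meas}X=0$;*

*(c) $n\ge3$, $L=\Delta-\kappa$ with a constant $\kappa\ge0$, $\Omega$ is invariant under rotations in the variables $(x_1,x_2)$, and $X\subset\{x_1=x_2=0\}$.*

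**Proof.** We may assume that $\beta(q)<\infty$. An m.a.s. has a subsequence converging to a relaxed control, that is, to a measurable family $\sigma=(\sigma_x)$ of probability measures on $U$ (Warga, 1972, Ch. IV). Convergence $u^k\to\sigma$ means that

$$\int_\Omega\phi(x,u^k(x))\,dx\to\int_\Omega\int_U\phi(x,v)\,\sigma_x(dv)\,dx\qquad\forall\phi\in L_1(\Omega;C(U)).$$

Put $\bar\sigma(x)=\int_Uv\,\sigma_x(dv)$. Along any sequence converging to $\sigma$, the states converge uniformly to $z[\bar\sigma]$. By (iii), $I_0$ converges to a limit depending only on $\sigma$, which must be $\beta(q)$. Also, $z[\bar\sigma]$ satisfies the constraint exactly. It therefore suffices to construct controls $u^k\to\sigma$ with $z[u^k]=z[\bar\sigma]$ on $X$.

In cases (a) and (b), the domain splits, up to a null set, into at most countably many pieces $J$ such that the restriction of $\mathcal G$ to each piece is finite-dimensional. In case (a) take $J=\Omega$. In case (b) take the components of $\Omega\setminus X$, on which the elements of $\mathcal G$ solve a second order ordinary differential equation.

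By Lyapunov's theorem, in the form given by Aumann (1965), and Filippov's selection lemma, finitely many integrals $\int_J\int_U\phi\,\sigma_x(dv)\,dx$ can be reproduced exactly by an ordinary control on $J$. Let $\phi_1,\phi_2,\dots$ be dense in $L_1(\Omega;C(U))$. On each $J$ choose $u^k$ reproducing the integrals of $\phi_1,\dots,\phi_k$ and of all the functions $h(x)v$, $h\in\mathcal G$. This sequence has the required properties.

In case (c) write $x=(r\cos\theta,r\sin\theta,x')$. The functions $g(\cdot,y)$, $y\in X$, do not depend on $\theta$. Divide each circle $\{r,x'=\mathrm{const}\}$ into the $k$ arcs $2\pi l/k\le\theta<2\pi(l+1)/k$. On each arc, let $u^k$ be the nondecreasing function of $\theta$ whose distribution is the mean of $\sigma_x$ over the arc. This quantile function is measurable in $x$.

The functions $u^k$ and $\bar\sigma$ have the same mean over almost every circle, so their states agree on $X$. The convergence $u^k\to\sigma$ follows from uniform continuity for $\phi\in C(\overline\Omega\times U)$, and by density for all $\phi$. ■

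COROLLARY 6.1 *For $n=1$, the compactum $X$ is gap-free if and only if $\operatorname{meas}X=0$. For $n=2$, it is gap-free if and only if it is finite. For every $n\ge2$, the hypothesis $\mathcal H^{n-2}(X)=\infty$ of Theorem 5.1 cannot be weakened to $\mathcal H^{n-2}(X)>0$.*

**Proof.** For $n=1$ use (b) and Example 7.1 below. For $n=2$ use (a) and Theorem 5.1, since $\mathcal H^0$ is the counting measure. For $n\ge3$ apply (c) to the unit ball and $X=\{x_1=x_2=0,\ |x|\le1/2\}$. ■

## 7. Illustrative examples

EXAMPLE 7.1 Take $u_0=0$ in (2.2), with any $n$ and any $X$. We claim that $\operatorname{gap}(0)=\operatorname{meas}X$.

An admissible state belongs locally to $W_2^2$ and vanishes on $X$, so its control vanishes a.e. on $X$. By Lemma 3.1, $\operatorname{gap}(0)\ge\operatorname{meas}X$.

Conversely, take a compactum $K\subset\Omega\setminus X$ and a function $\chi\in C_0^\infty(\Omega\setminus K)$ equal to $1$ on $X$. Let $v^k$ equal $\pm1$ on $K$, vanish elsewhere, and tend $*$weakly to zero. Then $z[v^k]\to0$ uniformly and, by interior estimates, in $C^2$ on the support of $\chi$. For large $k$ the control $u^k=v^k-L(\chi z[v^k])$ belongs to $\mathcal D$. Its state $(1-\chi)z[v^k]$ vanishes on $X$, and $I_0(u^k)\to-\operatorname{meas}K$. Since $\beta(0)\ge-\operatorname{meas}\Omega$, the claim follows on letting $K$ exhaust $\Omega\setminus X$.

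EXAMPLE 7.2 Let $n\ge2$ and $p\in\Omega$. Let $e_1,e_2,\dots$ be dense in the unit sphere, let $\rho>0$ be small, and put

$$X=\{p\}\cup\{p+\rho e_j/m:\ 1\le j\le m\}.$$

This is a convergent sequence together with its limit. An analytic germ at $p$ that vanishes on $X$ vanishes on a dense set of rays, and hence identically. So Theorem 4.1 applies.

For every $\epsilon>0$ we obtain a control $u_0$ with $d(u_0,0)<\epsilon$ which is the only admissible control of problem (2.2), and

$$\operatorname{gap}(u_0)>\operatorname{meas}\Omega-\epsilon .$$

The target $z[u_0]$ tends uniformly to zero with $\epsilon$, although the zero target gives no gap at all. Thus countably many points produce almost the same gap as the constraint on the whole domain in Sumin's example.

The approximating problems on finite nets of $X$ have no gap, by Theorem 6.1. By Lemma 6.1 of Sumin (2000), their classical values converge to $\beta(0)$, and not to the classical value $\beta_0(0)$.

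EXAMPLE 7.3 Let $n\ge2$, let $\Omega$ be the unit ball, $L=\Delta-1$ and $X=\{x_1=0,\ |x|\le1/2\}$. The reflection of $u_0$ in the hyperplane $x_1=0$ always belongs to $\mathcal A(u_0)$, and it differs from $u_0$ for a typical $u_0$. Hence the condition $\mathcal H^{n-1}(X)=\infty$ in Theorem 4.1 cannot be weakened to positivity either. Theorem 5.1 shows that the gap is nevertheless positive for a typical $u_0$.
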